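\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hb}{\hat\beta}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Eseq}{E_{\mathrm{seq}}}
\newcommand{\Erid}{E_{\mathrm{ridge}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Feedback Lowers the Risk of Batch Summaries:\\ Exact Limits for Every Visiting Schedule in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
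Many learning algorithms receive only one linear combination of the samples each time they visit a batch. Mini-batch gradients and per-batch minimum-norm solutions are two examples. We find the smallest risk that such an algorithm can attain in linear regression with isotropic Gaussian features, when the sample size is proportional to the dimension $p$. The coefficients may depend on everything learned so far, each batch may add $o(p)$ arbitrary bits, and memory and computation are unlimited. For every batch size $b=o(p)$ and every prescribed order of visits, with any number of passes, the minimax risk is given up to $o(1)$ by a scalar recursion. An explicit estimator that uses only mini-batch losses and gradients attains it. The result explains the gap between the two bounds of Stein Ioushua, Hasidim, Shayevitz and Feder for batch minimum norm. As the noise vanishes, their upper bound becomes the optimal risk of one pass without feedback, and their lower bound becomes the optimal risk of one pass with feedback. We also show that at a fixed batch size, no schedule reaches the risk of optimal ridge regression while saving a constant fraction of the communication. The lower bound combines a Bayesian Cram\'er--Rao inequality for the parameter with a second one for the noise that remains hidden in each batch.
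\end{abstract}

\section{Introduction}

Replacing a batch of $b$ samples by one linear combination of them is a common way to save communication and computation. Mini-batch gradient methods do this, with the residuals as coefficients. So does the batch minimum norm (BMN) estimator of Stein Ioushua, Hasidim, Shayevitz and Feder \cite{SHSF}. It replaces each batch by its minimum-norm solution and interpolates the resulting $n/b$ modified samples. For isotropic Gaussian features with $p/n\to\gamma>1/b$, their Theorem~3 bounds the normalized risk of BMN from both sides. As the noise vanishes, the two bounds tend to
\begin{equation}\label{eq:source}
\Big(1-\frac1{\gamma b}\Big)^{b}\qquad\text{and}\qquad\frac{\gamma b-1}{\gamma b+b-1}.
\end{equation}
The authors ask whether the risk can be reduced by choosing the coefficients differently, and whether iterations help. The two questions are related, because an algorithm that iterates can choose new coefficients in light of what it has already learned. What is the smallest risk that any choice of coefficients and any such iteration can achieve? We compute this risk exactly and give an estimator that attains it.

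\subsection{Our Contribution}

A server visits the batches in a prescribed order, and receives one linear combination of the feature vectors, called a \emph{summary}, at each visit. Let the parameter have unit norm and let the noise variance be $\sigma^2$. Suppose that after $t$ rounds batch $j$ has been visited $k_{j,t}$ times, most recently in round $\tau_{j,t}$. We prove that the minimax risk after round $t$ is $e_t+o(1)$, where
\begin{equation}\label{eq:law}
\frac1{e_t}=1+\frac1p\sum_{j\ \mathrm{visited}}\left(\frac{k_{j,t}}{e_t+\sigma^2}+\frac{b-k_{j,t}}{e_{\tau_{j,t}-1}+\sigma^2}\right).
\end{equation}
The error term is uniform over all orders of visits. The formula has a direct reading. A transmitted direction of a batch adds the same precision as a sample in optimal ridge regression. A direction that was never transmitted also adds precision, but only at the rate set by the server's error just before its last visit.

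Suppose each batch is visited once. We solve \eqref{eq:law} when all batches answer simultaneously and when they answer one after another. As $\sigma\to0$, the two values are the right and left expressions in \eqref{eq:source}, respectively. In this limit, therefore, no choice of coefficients improves on BMN without feedback, and the gap between the bounds of \cite{SHSF} is exactly what feedback can gain.

The lower bound is the main technical step. The server sees up to $\Theta(p)$ adaptively chosen vectors, so it can learn a constant fraction of the feature matrix, and its posterior has no usable closed form. We show that the Fisher information in the untransmitted directions is governed by one scalar, the amount of noise left in them. A batch can lower this amount only by predicting its own noise. We limit that prediction by a second Cram\'er--Rao inequality, which involves the same Fisher information at an earlier time. The resulting recursion is a contraction, so errors do not accumulate over the rounds.

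Three ingredients are classical: the integration by parts behind the van Trees inequality \cite{GL}, the missing information identity \cite{Louis}, and Gaussian conditioning under adaptive queries \cite{Bolt,BM}. For earlier uses of Fisher information under communication constraints, see \cite{BHO}.

\subsection{Ramifications}

\textbf{Mini-batch learning.} The closest earlier lower bound is that of Celentano, Montanari and Wu \cite{CMW}; see also \cite{MW}. They show that Bayes approximate message passing is optimal among first-order methods that multiply by the full feature matrix a bounded number of times. Manoel, Krzakala, Tramel and Zdeborov\'a \cite{MKTZ} analyze one-pass inference, and identify the optimum among procedures that carry only posterior marginals from batch to batch. Both works cover more general priors than ours, and precision increments proportional to $1/(e+\sigma^2)$ arise in both. Neither covers an algorithm that stores $\Theta(p)$ gradients and extracts curvature from them. Such algorithms do strictly better at every fixed $b$, and the known Gaussian-prior curves reappear as limits of \eqref{eq:law} when $b\to\infty$.

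Oracle lower bounds for finite sums and least squares \cite{WS,BHSW}, and lower bounds under memory constraints \cite{SSV,OAI}, determine orders of growth. To our knowledge, the exact optimal risk of multi-pass mini-batch methods with unlimited memory has not been determined before. The optimal one-pass risk turns out to increase strictly with $b$. In contrast, the limiting dynamics of SGD on least squares do not depend on a small batch size \cite{Paq}.

\medskip\noindent
\textbf{Distributed regression and sketching.} Lower bounds for interactive distributed estimation are usually tight up to constant or logarithmic factors \cite{DJWZ,BGMNW,ACST}. When $n\asymp p$ all the relevant risks are of constant order, so these bounds cannot rank algorithms. Exact risks are known for particular methods, such as averaging \cite{DS} and oblivious sketching \cite{LD,CZYS}. Formula \eqref{eq:law} is an exact benchmark for batchwise linear sketches, including those that depend on the labels and on feedback.

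\section{Organization}

Section~\ref{sec:prelim} collects notation and Gaussian tools. Section~\ref{sec:setup} defines the class of protocols, and Section~\ref{sec:alg} describes our estimator. Section~\ref{sec:main} states the main theorem and evaluates it for several schedules. The theorem is proved in Section~\ref{sec:proof}, and its limitations are discussed in Section~\ref{sec:disc}. The appendix contains the proofs of the auxiliary lemmas and the corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_\nuc$ for the operator, Frobenius and nuclear norms. For a random vector, $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. We write $Z=O_*(a)$ if $\|Z\|_{L^q}\le C_qa$ for every finite $q$. By H\"older's inequality, such bounds can be multiplied. A standard Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries. All projections are orthogonal and all functions are measurable.

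For $\lambda\ge1$ and $s\ge0$, let $\ee(\lambda,s)\in(0,1]$ be the solution $e$ of
\begin{equation}\label{eq:edef}
\lambda e+\frac{se}{e+\sigma^2}=1.
\end{equation}
The left side has a positive derivative in $e$, so the solution is unique and smooth in $(\lambda,s)$.

\subsection{Gaussian Matrices}

We use the following standard bounds \cite{Ver}. Let $g\sim\mathcal N(0,I_d)$, let $B$ be symmetric with $\|B\|_\op\le1$, let $f$ be $1$-Lipschitz, and let $\Xi$ be a $b\times r$ standard Gaussian matrix. For $x\ge0$, each of the inequalities
\begin{equation}\label{eq:conc}
\begin{gathered}
|g^TBg-\Tr B|\le C(\sqrt{dx}+x),\qquad |f(g)-\E f(g)|\le\sqrt{2x},\\
\|\Xi\|_\op\le\sqrt b+\sqrt r+\sqrt{2x}
\end{gathered}
\end{equation}
fails with probability at most $2e^{-x}$. If $G$ is a $k\times p$ standard Gaussian matrix, the Marchenko--Pastur theorem \cite{MP} gives
\begin{equation}\label{eq:MP}
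\E\Tr\big(p\lambda I+G^TG/\sigma^2\big)^{-1}-\ee(\lambda,k/p)\longrightarrow0\qquad(p\to\infty).
\end{equation}
By passing to subsequences, the convergence is uniform over bounded $\lambda\ge1$ and bounded $k/p$.

A \emph{right query} to a matrix $G$ returns $Gv$, and a \emph{left query} returns $G^Ta$. Part (a) of the next lemma is the conditioning principle used in \cite{Bolt,BM}.

\begin{lemma}\label{lem:cond}
Let $G_1,\dots,G_m$ be independent standard Gaussian matrices with $b$ rows. Consider a finite sequence of queries whose types and targets are fixed in advance. Each query vector is a function of the earlier answers and of side information independent of the matrices. At a given stage, let $P_j$ project onto the span of the right queries to $G_j$, and let $\Pi_j$ project onto the orthogonal complement of its left queries.
\begin{enumerate}
\item[(a)] Given the answers and the side information, $(\Pi_jG_j(I-P_j))_j$ has the law of $(\Pi_j\tilde G_j(I-P_j))_j$, where the $\tilde G_j$ are fresh independent copies.
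\item[(b)] Suppose each matrix receives at most $r$ right queries. On an enlarged probability space there are mutually independent $b\times r$ standard Gaussian matrices $\Xi_j$ such that, at every stage, $\|P_jG_j^Tu\|\le\|\Xi_j^Tu\|$ for all $u$ in the range of $\Pi_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Problem Setup}\label{sec:setup}

As in \cite{SHSF}, the data follow the model
\[
Y=X\beta+W,
\]
where $X$ is an $n\times p$ standard Gaussian matrix and $W\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. We normalize $\|\beta\|=1$ and take $\sigma>0$ to be fixed and known. The normalized SNR of \cite{SHSF} is then $\xi=1/(1+\sigma^2)$. The data are split into $m=n/b$ batches $(X_j,Y_j)$ of $b$ rows, with noise vectors $W_j$. There is also an integer budget $\ell$ for side information. All limits are taken along a sequence with
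\begin{equation}\label{eq:regime}
p\to\infty,\qquad p/n\to\gamma\in(0,\infty),\qquad 1\le b\le\ell=o(p).
\end{equation}
When the full data are available, the limiting minimax risk over the unit sphere is that of optimally tuned ridge regression \cite{Dicker}, namely $\Erid=\ee(1,1/\gamma)$.

\subsection{Summary Protocols}

A \emph{schedule} is a deterministic sequence $\cS=(J_1,\dots,J_T)$ of subsets of $\{1,\dots,m\}$ in which each index occurs at most $b$ times. A \emph{protocol} for $\cS$ builds a transcript $M_t$. It starts from $M_0=Y$, so all the labels are given to the server for free. In round $t$, every batch $j\in J_t$ appends the following items.
\begin{enumerate}
\item \emph{Probes:} vectors $X_jv\in\RR^b$, where each $v$ is a function of $M_{t-1}$.
\item \emph{Bits:} a binary string that is an arbitrary function of $(X_j,M_{t-1})$.
\item \emph{One summary:} the vector $X_j^Ta\in\RR^p$. Here $a\in\RR^b$ is a function of $M_{t-1}$ and of the probes and bits that batch $j$ has just sent.
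\end{enumerate}
The numbers of probes and bits at each visit are fixed in advance. In total, each batch sends at most $\ell$ probes and at most $\ell$ bits. The output $\hb$ is any function of $M_T$, and all the functions may use shared randomness. The minimax risk of the schedule is
\[
R^*(\cS)=\inf_{\text{protocols for }\cS}\ \sup_{\|\beta\|=1}\E\|\hb-\beta\|^2 .
\]

Consider any differentiable loss that depends on $v$ through $X_jv$. Its value and gradient at a point $v$ cost one probe and one summary, so the class contains all mini-batch gradient methods for such losses. For fixed $b$, it also contains every rule for choosing coefficients from the batch, once they are rounded to $o(p)$ bits. The BMN rule $a=(X_jX_j^T)^{-1}Y_j$ is one of these. Some limit on precision is necessary, since the digits of one unrestricted real coefficient could encode the whole batch.

We assume from now on that the coefficient vectors of each batch are orthonormal. This loses no generality. We can apply Gram--Schmidt, and replace a linearly dependent coefficient vector by a new orthogonal unit vector, because the new transcript determines the old one. In particular, $b$ visits reveal a batch completely, which is why we exclude further visits.

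Let $k_{j,t}$ be the number of visits to batch $j$ in rounds $1,\dots,t$, and let $\tau_{j,t}$ be the round of the last one, with $\tau_{j,t}=0$ if there is none. Let $\Pi_{j,t}$ project onto the orthogonal complement of the coefficient vectors used by batch $j$ so far. Its rank is $h_{j,t}=b-k_{j,t}$, and we call its range the \emph{hidden space} of the batch. Let $F_t$ be the matrix whose rows are the summaries $a^TX_j$ received so far, and let $Y'_t$ list the corresponding labels $a^TY_j$. Then
\begin{equation}\label{eq:split}
X^TX=F_t^TF_t+\sum_jX_j^T\Pi_{j,t}X_j .
\end{equation}

\section{Batch Residual Estimation}\label{sec:alg}

Our estimator uses weights that are computed from the schedule alone. Set $e_{-1}=\infty$, and for $t\ge0$ define
\begin{equation}\label{eq:rec}
c_{j,t}=\frac{h_{j,t}}{e_{\tau_{j,t}-1}+\sigma^2},\quad
\lambda_t=1+\frac1p\sum_jc_{j,t},\quad
s_t=\frac1p\sum_jk_{j,t},\quad
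e_t=\ee(\lambda_t,s_t).
\end{equation}
This is recursion \eqref{eq:law}. We have $e_0=1$, and $c_{j,t}=0$ for an unvisited batch. Since $\lambda_t\le1+n/(p\sigma^2)$, there is a constant $\bar\lambda$ with $1\le\lambda_t\le\bar\lambda$ for all schedules. For any protocol, put
\[
K_t=\big(p\lambda_tI+F_t^TF_t/\sigma^2\big)^{-1},\qquad\text{so that}\qquad\|K_t\|_\op\le\frac1{p\lambda_t}.
\]

The \emph{batch residual} (BRE) estimator starts from $\hb_0=0$. In round $t$, each batch $j\in J_t$ computes its residual, and uses the hidden part of that residual as its coefficient vector:
\begin{equation}\label{eq:coef}
\rho=Y_j-X_j\hb_{t-1},\qquad a=\frac{\Pi_{j,t-1}\rho}{\|\Pi_{j,t-1}\rho\|}.
\end{equation}
Let $v_{j,t}=\hb_{\tau_{j,t}-1}$ be the last point at which batch $j$ was queried. The server sets
\begin{equation}\label{eq:est}
\begin{split}
\hb_t&=\zeta_t+\argmin_v\Big\{p\|v\|^2+\frac{\|Y'_t-F_tv\|^2}{\sigma^2}+\sum_jc_{j,t}\|v-v_{j,t}\|^2\Big\}\\
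&=\zeta_t+K_t\Big(\frac{F_t^TY'_t}{\sigma^2}+\sum_jc_{j,t}v_{j,t}\Big),
\end{split}
\end{equation}
where the sums run over the visited batches. The vectors $\zeta_t$ are independent and uniform on the sphere of radius $1/p$. Their only role is to keep the denominator in \eqref{eq:coef} almost surely nonzero (Lemma~\ref{lem:post}). The output $\hb_{\mathrm{BRE}}$ is the point of the unit ball nearest to $\hb_T$.

This protocol uses one probe per visit and no bits. It can also be run from losses and gradients alone. Suppose a batch has residuals $\rho_i$ at points $v_i$, and let $g_i=X_j^T\rho_i$. Then
\[
\rho_i^T\rho_{i'}=\|\rho_i\|^2+g_i^T(v_i-v_{i'}),\qquad \rho_i^TY_j=\|\rho_i\|^2+g_i^Tv_i .
\]
Hence the server can perform Gram--Schmidt, and obtain $F_t$ and $Y'_t$, from the pairs $(\|\rho_i\|^2,g_i)$.

Keeping one quadratic model per batch is an established idea in incremental optimization \cite{SPG,Mairal,MER}. In \eqref{eq:est} the model is exact on the transmitted directions and isotropic on the hidden ones. The weight of the isotropic part reflects how accurate its center was.

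\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
In the regime \eqref{eq:regime}, uniformly over all schedules $\cS=(J_1,\dots,J_T)$,
\[
R^*(\cS)=e_T+o(1)\qquad\text{and}\qquad\sup_{\|\beta\|=1}\E\|\hb_{\mathrm{BRE}}-\beta\|^2=e_T+o(1),
\]
where $e_T$ is given by \eqref{eq:rec}.
\end{theorem}

The number of rounds is arbitrary and may be as large as $n$. By uniformity, the theorem also applies conditionally to any random schedule that is independent of the data, such as random reshuffling. Since BRE needs only losses and gradients, the free labels, the additional probes and the bits have no asymptotic value.

We outline the proof. After replacing the sphere by a smooth prior, we bound the Fisher information of the transcript. Up to a term of negligible trace, it is at most $p\mu_tI+F_t^TF_t/\sigma^2$, where $\mu_t$ decreases with the hidden noise energy $\sum_j\|\Pi_{j,t}W_j\|^2$ (Lemma~\ref{lem:fisher}). This bound limits how well the server can estimate $\beta$, and also how well the next batch can estimate its own noise (Lemma~\ref{lem:key}). The second fact gives $\E\mu_t\le\lambda_t+o(1)$, and the first then gives the lower bound. For BRE the posterior is explicit (Lemma~\ref{lem:post}). We show that the estimation error is close to $K_t$ times the posterior score, and compute its norm by integration by parts (Lemma~\ref{lem:self}).

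\subsection{Feedback and Repeated Passes: Discussion}

In this subsection $b$ is fixed. The corollaries are proved in Appendix~\ref{app:cors}. We begin with rounds in which all batches answer simultaneously.

\begin{cor}[parallel passes]\label{cor:par}
Let $J_1=\dots=J_T=\{1,\dots,m\}$ with $T\le b$. Then $R^*(\cS)\to E_T$, where $E_0=1$ and
\begin{equation}\label{eq:par}
\frac1{E_t}=1+\frac1{\gamma b}\Big(\frac t{E_t+\sigma^2}+\frac{b-t}{E_{t-1}+\sigma^2}\Big).
\end{equation}
In particular, $E_b=\Erid$. For $\gamma>1$,
\[
\lim_{\sigma\to0}E_T=(\gamma-1)\Big/\Big(\gamma-\prod_{t=1}^T\frac{b-t}{\gamma b-t}\Big).
\]
\end{cor}

When $b\to\infty$ with $t$ fixed, \eqref{eq:par} becomes the state evolution of \cite{CMW} for a Gaussian prior. The iteration proposed in \cite{SHSF} groups the summaries into new batches without returning to the data. It is therefore a one-round protocol, and with rounded coefficients its risk cannot fall below $E_1$. Feedback does go below $E_1$, with the same number of summaries.

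\begin{cor}[one pass]\label{cor:seq}
Among the schedules that visit each batch at most once, $R^*(\cS)$ is smallest when all batches are visited one at a time. This minimum converges to the unique $\Eseq\in(0,1)$ satisfying
\begin{equation}\label{eq:seq}
\int_{\Eseq}^1\Big(\frac{\Eseq+\sigma^2}{u+\sigma^2}\Big)^{1/b}\,\frac{u+\sigma^2}{u^2}\,du=\frac1\gamma .
\end{equation}
The value $\Eseq$ equals $\Erid$ at $b=1$, increases strictly with $b$, and is strictly smaller than $E_1$ for $b\ge2$. If $\gamma b>1$, then
\[
\lim_{\sigma\to0}\Eseq=\Big(1-\frac1{\gamma b}\Big)^b,\qquad\lim_{\sigma\to0}E_1=\frac{\gamma b-1}{\gamma b+b-1}.
\]
\end{cor}

These limits are the two expressions in \eqref{eq:source}. For $b\ge2$, the second exceeds the first by an unbounded factor as $\gamma b\downarrow1$. As $b\to\infty$, equation \eqref{eq:seq} becomes $\log(1/E)+\sigma^2(1/E-1)=1/\gamma$. This is the fully online limit of the recursion in \cite{MKTZ} for a Gaussian prior.

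Table~\ref{tab} evaluates the formulas at the interpolation point. In this example the guarantee for shrinkage BMN \cite[Theorem~4]{SHSF} is within about one percent of the best risk without feedback. Feedback lowers the risk by a further $17\%$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & Summaries & Risk\\
\hline
BMN, upper bound of \cite{SHSF} & $n/4$ & $0.496$\\
Shrinkage BMN, upper bound of \cite{SHSF} & $n/4$ & $0.481$\\
Optimum without feedback, $E_1$ & $n/4$ & $0.476$\\
Optimum for one pass with feedback, $\Eseq$ & $n/4$ & $0.396$\\
Optimum for two parallel passes, $E_2$ & $n/2$ & $0.337$\\
Optimum for three parallel passes, $E_3$ & $3n/4$ & $0.293$\\
Optimal ridge, $E_4$ & $n$ & $0.282$\\
\hline
\end{tabular}
\caption{\textit{Values of the limiting formulas for $\gamma=1$, $\xi=0.9$ and $b=4$.}}\label{tab}
\end{table}

Finally, no ordering of the visits makes the compression lossless.

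\begin{cor}[ridge needs almost all the data]\label{cor:loss}
There is a constant $c=c(\gamma,\sigma)>0$ with the following property. For every fixed $\epsilon\in(0,1)$, every schedule with at most $(1-\epsilon)n$ visits satisfies
\[
R^*(\cS)\ge\Erid+(c\epsilon/b^2)^b-o(1).
\]
\end{cor}

\section{Proof of Main Result}\label{sec:proof}

\subsection{A Smooth Prior and Two Concentration Bounds}

Fix $L\ge1$. Throughout this section $\beta$ is random and independent of $(X,W)$, with density proportional to $e^{-U}$, where
\[
U(\beta)=\frac p2\|\beta\|^2+\frac{Lp}4\big(\|\beta\|^2-1\big)^2 .
\]
The constants in $O_*(\cdot)$ and the terms $o(1)$ may depend on $L$, on $\sigma$, and on the sequence in \eqref{eq:regime}. They never depend on the schedule, the protocol, the round or the batch. We put $\eta=\sqrt{\ell/p}=o(1)$, and take $p$ large enough that $\ell<p$. Then $p^{-1/2}\le\eta$ and $b/p\le\eta$.

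\begin{lemma}\label{lem:prior}
We have $\|\beta\|^2-1=O_*(p^{-1/2})$, and
\[
\nabla U-p\beta=O_*(p^{1/2}),\qquad\|\nabla^2U-pI\|_\nuc=O_*(p^{3/2}),\qquad\|\nabla^2U\|_\op=O_*(p).
\]
For any estimator with values in the unit ball, the risk under this prior and the risk under the uniform prior on the unit sphere differ by at most $C_0/\sqrt L$. The constant $C_0$ does not depend on $L$.
\end{lemma}

The next two lemmas show that both the hidden and the transmitted rows behave like Gaussian rows, whatever the protocol does. We state them for deterministic protocols, and apply them conditionally on any shared randomness. Let $\cG_t$ be the $\sigma$-field generated by $(M_t,\beta,W)$.

\begin{lemma}[hidden rows]\label{lem:hidden}
Let $u$ be a $\cG_t$-measurable unit vector in the range of $\Pi_{j,t}$, and let $z=X_j^Tu$. If the symmetric matrix $B$ is a function of $(M_t,\beta,W,(I-uu^T)X_j)$, then
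\begin{equation}\label{eq:quad}
z^TBz-\Tr B=\|B\|_\op\cdot O_*(p\eta).
\end{equation}
Moreover, $\|\E[zz^T\mid\cG_t]-I\|_\nuc$ and $\|\Cov(z\mid\cG_t)-I\|_\nuc$ are both $O_*(p\eta)$.
\end{lemma}

\begin{lemma}[transmitted rows]\label{lem:sent}
There is a deterministic $\kappa_t\in[0,e_t/\lambda_t]$ such that
\[
\|\Tr K_t-e_t\|_{L^2}=o(1),\qquad\|p\Tr K_t^2-\kappa_t\|_{L^2}=o(1).
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Lower Bound}

Fix a deterministic protocol, and define
\[
\mu_t=1+\frac1{p\sigma^4}\sum_j\big(h_{j,t}\sigma^2-\|\Pi_{j,t}W_j\|^2\big),\qquad
\Delta_t=\max\Big\{\frac{\E\mu_t}{\lambda_t}-1,\ 0\Big\}.
\]
Note that $\mu_t=O_*(1)$. The number $\Delta_t$ measures how much more noise the protocol has removed from the hidden spaces than \eqref{eq:rec} predicts. The key lemma controls both the risk and the next visit in terms of $\Delta_t$.

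\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] Every function $\hb$ of $M_t$ with $\|\hb\|\le1$ satisfies
\[
\E\|\hb-\beta\|^2\ge e_t(1-\Delta_t)-o(1).
\]
\item[(b)] Let $j\in J_{t+1}$, and let $u$ be a unit vector in the range of $\Pi_{j,t+1}$, chosen as a function of $\Pi_{j,t+1}$. Then
\[
\frac{\sigma^2-\E(u^TW_j)^2}{\sigma^4}\le\frac{1+\Delta_t}{e_t+\sigma^2}+o(1).
\]
\end{enumerate}
\end{lemma}

We first deduce the lower bound, and then prove the lemma.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Delta=\max_{t\le T}\Delta_t<\infty$. An unvisited batch contributes zero to $\E\mu_t$. For a visited batch, $\Pi_{j,t}=\Pi_{j,\tau}$ with $\tau=\tau_{j,t}$. Apply Lemma~\ref{lem:key}(b) at time $\tau-1$ to each vector of an orthonormal basis of this hidden space. There are at most $n$ such vectors over all batches, so
\[
\E\mu_t\le1+(1+\Delta)\frac1p\sum_jc_{j,t}+o(1)=\lambda_t+(\lambda_t-1)\Delta+o(1).
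\]
Dividing by $\lambda_t$ and maximizing over $t$ gives $\Delta\le(1-1/\bar\lambda)\Delta+o(1)$. Hence $\Delta=o(1)$.

By Lemma~\ref{lem:key}(a), every deterministic protocol with output in the unit ball has Bayes risk at least $e_T-o(1)$. Averaging extends this to randomized protocols. When $\|\beta\|=1$, moving the output to the nearest point of the ball cannot increase the loss. Lemma~\ref{lem:prior} therefore gives $R^*(\cS)\ge e_T-C_0/\sqrt L-o(1)$. Now let $p\to\infty$ and then $L\to\infty$.
\end{proof}

To prove Lemma~\ref{lem:key}, consider the posterior of $\beta$ given the full data $(X,Y)$. The negative gradient of its log-density is
\[
S=\nabla U(\beta)-X^T(Y-X\beta)/\sigma^2=\nabla U(\beta)-X^TW/\sigma^2 .
\]
Integration by parts in $\beta$, with $(X,Y)$ held fixed, gives
\begin{equation}\label{eq:stein}
\E[\varphi^TS]=\E[\dv_\beta\varphi].
\end{equation}
We apply this only to vector fields that are polynomial in $\beta$, with coefficients that are functions of $(X,Y)$ and have all moments finite. The transcript is a function of $(X,Y)$, so no smoothness of the protocol is needed.

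Let $S_{t,j}=\E[S\mid\cG_t,X_j]$. We allow $j=0$, with the convention that $X_0=0$ and that all terms belonging to batch $0$ vanish.

\begin{lemma}\label{lem:fisher}
For every $t$ and every $j\in\{0,\dots,m\}$ there is a $\cG_t$-measurable matrix $N\succeq0$, with $\|N\|_\op=O_*(p)$ and $\Tr N=O_*(p^2\eta)$, such that
\[
\E(d^TS_{t,j})^2\le\E\Big[d^T\Big(p\mu_tI+\frac{F_t^TF_t}{\sigma^2}+N\Big)d\Big]+\frac{\E\|X_jd\|^2}{\sigma^2}
\]
for every vector $d$ that is a function of $(M_t,X_j)$ and has all moments finite.
\end{lemma}

\begin{proof}
We drop the index $t$ from $\Pi$, $h$ and $F$. Given $(\beta,W)$, the matrices $X_1,\dots,X_m$ are independent, and each item of the transcript is a function of one of them and of earlier items. Conditioning on such an item preserves independence. Hence $X_1,\dots,X_m$ are conditionally independent given $\cG_t$. Put
\[
A_i=\E[X_i^T\Pi_iX_i\mid\cG_t],\qquad\Gamma_i=\Cov(X_i^T\Pi_iW_i\mid\cG_t).
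\]
Since $(I-\Pi_i)X_i$ is a function of $M_t$, we get $\Cov(S\mid\cG_t,X_j)=\sigma^{-4}\sum_{i\ne j}\Gamma_i$. Taking $\varphi=(d^TS)d$ in \eqref{eq:stein} gives
\[
\E(d^TS)^2=\E\big[d^T(\nabla^2U+X^TX/\sigma^2)d\big].
\]
We subtract the conditional variance and use \eqref{eq:split} to obtain
\begin{equation}\label{eq:louis}
\E(d^TS_{t,j})^2=\E\Big[d^T\Big(p\mu_tI+\frac{F^TF}{\sigma^2}+D\Big)d\Big]+\frac{\E\|\Pi_jX_jd\|^2}{\sigma^2},
\end{equation}
where
\[
D=\nabla^2U+\sum_{i\ne j}\Big(\frac{A_i}{\sigma^2}-\frac{\Gamma_i}{\sigma^4}\Big)-p\mu_tI .
\]
Apply Lemma~\ref{lem:hidden} to an orthonormal basis of the range of $\Pi_i$, and to the direction of $\Pi_iW_i$. As $\|W_i\|^2=O_*(b)$, this gives
\[
\|A_i-h_iI\|_\nuc=O_*(bp\eta),\qquad\big\|\Gamma_i-\|\Pi_iW_i\|^2I\big\|_\nuc=O_*(bp\eta).
\]
The term of batch $j$ in $p\mu_tI$ has nuclear norm $O_*(bp)$. With Lemma~\ref{lem:prior} and the definition of $\mu_t$, we conclude that
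\[
\|D\|_\nuc=O_*(p^{3/2}+mbp\eta+bp)=O_*(p^2\eta).
\]
Since $\Gamma_i\succeq0$, the largest eigenvalue of $D$ is at most
\[
\|\nabla^2U\|_\op+\E[\|X\|_\op^2\mid\cG_t]/\sigma^2+p|\mu_t|=O_*(p).
\]
The lemma follows from \eqref{eq:louis}, with $N$ the positive part of $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $K=K_t$ and $e=e_t$. Take $N$ from Lemma~\ref{lem:fisher}, using $j=0$ in part (a), and set
\[
B=K\Big(p\mu_tI+\frac{F_t^TF_t}{\sigma^2}+N\Big)K=K+p(\mu_t-\lambda_t)K^2+KNK .
\]
This matrix is $\cG_t$-measurable, with $\|B\|_\op=O_*(1/p)$ and $\Tr(KNK)=O_*(\eta)$. By Lemma~\ref{lem:sent},
\begin{equation}\label{eq:trB}
\E\Tr B=e+\kappa_t(\E\mu_t-\lambda_t)+o(1)\le e(1+\Delta_t)+o(1).
\end{equation}

(a) Let $\delta=\beta-\hb$. The field $K\delta$ is $\cG_t$-measurable, so \eqref{eq:stein} gives $\E[\delta^TKS_{t,0}]=\E\Tr K=e+o(1)$. Summing Lemma~\ref{lem:fisher} over the columns $d$ of $K$ gives $\E\|KS_{t,0}\|^2\le\E\Tr B$. Therefore
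\[
\E\|\delta\|^2\ge2\E[\delta^TKS_{t,0}]-\E\|KS_{t,0}\|^2\ge e(1-\Delta_t)-o(1).
\]

(b) The projection $\Pi_{j,t+1}$ is a function of $M_{t+1}$. It is also a function of $(M_t,X_j)$, because the new coefficient vector uses no message sent by another batch in round $t+1$. The same two statements hold for $u$. Put
\[
z=X_j^Tu,\qquad d=Kz,\qquad w=u^TW_j=u^TY_j-z^T\beta,\qquad\psi=-d^TS_{t,j}.
\]
The field $-wd$ is measurable with respect to $(\cG_t,X_j)$, and its divergence is $z^TKz$. By \eqref{eq:stein}, $\E[w\psi]=\E[z^TKz]$. Lemma~\ref{lem:fisher} gives
\[
\E\psi^2\le\E[z^TBz]+\frac{\E(z^TKz)^2+\E[z^TB'z]}{\sigma^2},\qquad B'=KX_j^T(I-uu^T)X_jK .
\]
The matrix $B'$ has rank at most $b$ and operator norm $O_*(1/p)$. The direction $u$ is still hidden at time $t+1$, so \eqref{eq:quad} applies at that time to each of $K$, $B$ and $B'$. It yields
\[
z^TKz=\Tr K+O_*(\eta),\qquad z^TBz=\Tr B+O_*(\eta),\qquad z^TB'z=O_*(\eta).
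\]
With Lemma~\ref{lem:sent} and \eqref{eq:trB}, we obtain
\[
\E[w\psi]=e+o(1),\qquad\E\psi^2\le e(1+\Delta_t)+e^2/\sigma^2+o(1).
\]
Let $\nu=\sigma^2/(e+\sigma^2)$. Then
\[
\E w^2\ge2\nu\E[w\psi]-\nu^2\E\psi^2\ge\nu e-\nu^2e\Delta_t-o(1).
\]
The claim follows, because $(\sigma^2-\nu e)/\sigma^4=1/(e+\sigma^2)$ and $\nu^2e/\sigma^4\le1/(e+\sigma^2)$.
\end{proof}

\subsection{Upper Bound}

We analyze BRE through the part of the transcript that it uses. Let $M'_t$ consist of the vectors $\zeta_1,\dots,\zeta_T$, the residuals $\rho$ of the first $t$ rounds, and $(F_t,Y'_t)$. For a visited batch $j$, let $Q_{j,t}$ project onto the orthogonal complement of all differences between the points at which the batch has been queried. Then $I-Q_{j,t}$ has rank less than $b$, and $Q_{j,t}$ is a function of $M'_{\tau_{j,t}-1}$.

\begin{lemma}\label{lem:post}
The denominator in \eqref{eq:coef} is almost surely nonzero. The posterior density of $\beta$ given $M'_t$ is proportional to $e^{-V_t}$, where
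\[
V_t(\beta)=U(\beta)+\frac{\|Y'_t-F_t\beta\|^2}{2\sigma^2}+\sum_{j\ \mathrm{visited}}\frac{h_{j,t}}2\log\big(\sigma^2+\|Q_{j,t}(\beta-v_{j,t})\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\mathbb P_0$ be the law of the data when the parameter is zero. The law of the data under $\beta$ has density
\[
\Lambda_\beta=\exp\big((\|Y\|^2-\|Y-X\beta\|^2)/2\sigma^2\big)
\]
with respect to $\mathbb P_0$. Under $\mathbb P_0$, the matrices $G_j=[X_j,\ Y_j/\sigma]$ are independent and standard Gaussian. The residual at $v$ is the right query with vector $(-v,\sigma)$, and a summary together with its label is a left query.

Because of the perturbations $\zeta_t$, each new query point almost surely lies outside the affine hull of the earlier query points of that batch. The new right query is then outside the span of the earlier ones. By Lemma~\ref{lem:cond}(a), $\Pi_{j,t-1}\rho$ is conditionally a nondegenerate Gaussian vector in the hidden space. It is thus nonzero almost surely under $\mathbb P_0$, and hence under every $\beta$.

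The likelihood of $M'_t$ is $\E_0[\Lambda_\beta\mid M'_t]$. To compute it, write each batch in an orthonormal basis that extends its coefficient vectors, so that $\Lambda_\beta$ factors over the rows. We ignore factors that do not depend on $\beta$. The transmitted rows contribute $\exp(-\|Y'_t-F_t\beta\|^2/2\sigma^2)$, and an unvisited batch contributes $1$.

For a visited batch, \eqref{eq:coef} implies that $\Pi_{j,t}$ annihilates every residual returned so far. By Lemma~\ref{lem:cond}(a), the hidden rows $(x,y/\sigma)$ are conditionally independent. Each is a standard Gaussian vector in the subspace on which $y=x^Tv$ for all query points $v$ of its batch. This subspace is parametrized by $x$ in the range of $Q_{j,t}$, with $y=x^Tv_{j,t}$. Each hidden row therefore contributes
\[
\int_{\mathrm{range}(Q_{j,t})}\exp\Big(-\frac{\|x\|^2}2-\frac{(x^T(\beta-v_{j,t}))^2}{2\sigma^2}\Big)dx\ \propto\ \big(\sigma^2+\|Q_{j,t}(\beta-v_{j,t})\|^2\big)^{-1/2}.
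\]
Multiplying these factors by the prior proves the lemma.
\end{proof}

Define the error and the remainder
\[
\delta_t=\beta-\hb_t,\qquad r_t=\delta_t-K_t\nabla V_t(\beta).
\]
By induction in \eqref{eq:est}, both have finite moments of all orders. The next lemma shows that a small remainder forces $\|\delta_t\|^2$ to be close to $e_t$. The coefficient $1$ in front of $\|r_t\|_{L^2}$ is what allows an unbounded number of rounds.

\begin{lemma}\label{lem:self}
Let $Q$ be a projection that is a function of $M'_t$, with $\mathrm{rank}(I-Q)\le b$. Put
\[
x=\|Q\delta_t\|^2,\qquad\varphi_t(Q)=\delta_t-\frac{e_t+\sigma^2}{x+\sigma^2}\,Q\delta_t .
\]
Then
\[
\|\varphi_t(Q)\|_{L^2}\le\Big(\E\Big[\|(I-Q)\delta_t\|^2+\frac{(x-e_t)^2}{x+\sigma^2}\Big]\Big)^{1/2}\le\|r_t\|_{L^2}+o(1).
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and call the middle expression $H$. With $g(x)=(x-e)/(x+\sigma^2)$ we have $\varphi=(I-Q)\delta+g(x)Q\delta$. The first inequality follows from $xg(x)^2\le(x-e)^2/(x+\sigma^2)$.

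For the second, integrate by parts under the posterior $e^{-V}$:
\[
\E[\varphi^TK\nabla V]=\E\big[\Tr(K(I-Q))+g(x)\Tr(KQ)+2g'(x)\,\delta^TQKQ\delta\big]=e\,\E g(x)+o(1).
\]
The last step uses Lemma~\ref{lem:sent}, the bounds $\Tr(K(I-Q))\le b/p$ and $\|K\|_\op\le1/p$, and the boundedness of $g(x)$ and $xg'(x)$. On the other hand, $\varphi^T\delta=\|(I-Q)\delta\|^2+xg(x)$. Subtracting the two identities gives
\[
H^2=\E[\varphi^Tr]+o(1)\le H\|r\|_{L^2}+o(1),
\]
and so $H\le\|r\|_{L^2}+o(1)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Set $\zeta_0=0$. From \eqref{eq:est} and $p\lambda_t=p+\sum_jc_{j,t}$,
\[
K_t^{-1}(\delta_t+\zeta_t)=p\beta+\frac{F_t^T(F_t\beta-Y'_t)}{\sigma^2}+\sum_{j\ \mathrm{visited}}c_{j,t}(\beta-v_{j,t}).
\]
Subtract $\nabla V_t$, and use $\beta-v_{j,t}=\delta_{\tau_{j,t}-1}$ together with the definition of $c_{j,t}$. This gives
\[
r_t=-\zeta_t+K_t(p\beta-\nabla U)+K_t\sum_{j\ \mathrm{visited}}c_{j,t}\,\varphi_{\tau_{j,t}-1}(Q_{j,t}).
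\]
The first two terms are $O_*(p^{-1/2})$ by Lemma~\ref{lem:prior}. Let $\bar r=\max_{t\le T}\|r_t\|_{L^2}<\infty$. Lemma~\ref{lem:self} yields
\[
\|r_t\|_{L^2}\le\frac{\sum_jc_{j,t}}{p\lambda_t}\,(\bar r+o(1))+o(1)\le\Big(1-\frac1{\bar\lambda}\Big)\bar r+o(1).
\]
Hence $\bar r=o(1)$.

Now apply Lemma~\ref{lem:self} with $t=T$ and $Q=I$. For $x=\|\delta_T\|^2$ it gives $\E[(x-e_T)^2/(x+\sigma^2)]=o(1)$. By Cauchy--Schwarz,
\[
(\E|x-e_T|)^2\le o(1)\cdot\big(\E|x-e_T|+1+\sigma^2\big),
\]
so $\E\|\delta_T\|^2=e_T+o(1)$. Since $\|\hb_{\mathrm{BRE}}-\beta\|\le\|\delta_T\|+|\|\beta\|-1|$, the Bayes risk of $\hb_{\mathrm{BRE}}$ is at most $e_T+o(1)$.

The estimator is equivariant in law under orthogonal transformations of $\RR^p$, so its risk is constant on the unit sphere. By Lemma~\ref{lem:prior}, this constant is at most $e_T+C_0/\sqrt L+o(1)$. The estimator does not depend on $L$, so we may let $p\to\infty$ and then $L\to\infty$. Together with the lower bound, this proves both claims of the theorem.
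\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} answers both questions of \cite{SHSF} within the class of summary protocols. The current residuals are optimal coefficients, and the gain from iterating is given exactly by \eqref{eq:law}.

The result has several limitations. The schedule may not depend on the data, so a server that first inspects the residuals and then chooses which batches to visit is not covered. For a given number of visits, the theorem reduces the choice of a schedule to a deterministic minimization of $e_T$, but we have solved this problem only for one pass. The noiseless formulas are limits in which $\sigma\to0$ after $p\to\infty$. We have also assumed that the SNR is known and that the features are isotropic and Gaussian.

The budget of $o(p)$ bits per batch enters through Lemmas~\ref{lem:hidden} and~\ref{lem:sent}. With $\Theta(p)$ bits, a batch can describe part of its hidden rows, and Lemma~\ref{lem:hidden} no longer gives a negligible error. The optimal interactive protocol in that regime is not determined by our argument.

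\appendix
\section{Additional Proofs}

\subsection{Proofs of Lemmas~\ref{lem:cond}--\ref{lem:sent}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Part (a) follows by induction on the number of queries. Given the past, the next query is fixed, and the unknown blocks $\Pi_jG_j(I-P_j)$ form a standard Gaussian vector in a fixed subspace. The new information in the answer is one orthogonal component of this vector. The complementary component is independent of it, and consists of the updated unknown blocks.

For (b), consider the $i$th right query to $G_j$. If it lies in the span of the earlier ones, let column $i$ of $\Xi_j$ be a fresh standard Gaussian vector. Otherwise, let $\tilde v$ be its normalized component orthogonal to that span. Let the column be $\Pi_jG_j\tilde v+(I-\Pi_j)g$, where $\Pi_j$ is the current projection and $g$ is fresh. Fill any unused columns with fresh vectors. By (a), each column is standard Gaussian given everything that precedes it, so all the columns are independent. The range of $\Pi_j$ only shrinks over time. Hence, for $u$ in a later range, the inner product of $u$ with this column is $u^TG_j\tilde v$. The vectors $\tilde v$ form an orthonormal basis of the range of $P_j$, which proves (b).
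\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Up to a constant, the log-density of $x=\|\beta\|^2$ is
\[
(p/2-1)\log x-px/2-Lp(x-1)^2/4 .
\]
Its second derivative is at most $-Lp/2$, and its derivative at $1$ equals $-1$. Thus the mode is within $2/(Lp)$ of $1$, and strong log-concavity gives $\|x-1\|_{L^q}\le C_q(Lp)^{-1/2}$, with $C_q$ independent of $L$. The bounds on the derivatives of $U$ follow from
\[
\nabla U=p\beta+Lp(x-1)\beta,\qquad\nabla^2U=pI+Lp(x-1)I+2Lp\beta\beta^T.
\]
The vector $\beta'=\beta/\|\beta\|$ is uniform on the sphere. Compare the laws of $(\beta,X,X\beta+W)$ and $(\beta,X,X\beta'+W)$. Their Kullback--Leibler divergence is $n\E(\|\beta\|-1)^2/(2\sigma^2)\le C/L$. By Pinsker's inequality, the bounded loss $\|\hb-\beta'\|^2$ has expectations under the two laws that differ by at most $C/\sqrt L$. Replacing $\beta'$ by $\beta$ in the loss changes its expectation by at most $C/\sqrt{Lp}$.
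\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
By homogeneity we may assume $\|B\|_\op\le1$. Fix versions of the functions defining $u$ and $B$ such that, for every possible transcript, $u$ is a hidden unit vector and $\|B\|_\op\le1$.

For $\omega\in\{0,1\}^\ell$, consider the run in which batch $j$ sends the successive bits of $\omega$ in place of its own. Compute $u$, $z$ and $B$ from this run by the same functions. Regard $(\beta,W,(X_i)_{i\ne j})$ as side information. The run then accesses $X_j$ only through left queries and at most $\ell+1$ right queries, where the label $Y_j$ counts as the query $X_j\beta$. After round $t$, make further left queries that reveal $(I-uu^T)X_j$ and leave only $u$ hidden. The answers and the side information now determine $B$.

Let $P$ project onto the span of the right queries, and let $g=(I-P)z+Pg'$, with $g'$ a fresh standard Gaussian vector. By Lemma~\ref{lem:cond}, $g$ is standard Gaussian and independent of $B$, and $\|z-g\|\le\|\Xi_j\|_\op+\|Pg'\|$. Since $b\le\ell$ and $\mathrm{rank}(P)\le\ell+1$, the bounds \eqref{eq:conc} show that for $x\ge\ell$,
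\[
|z^TBz-\Tr B|\le|g^TBg-\Tr B|+2\|g\|\|z-g\|+\|z-g\|^2\le C(\sqrt{px}+x)
\]
except with probability $Ce^{-x}$.

The true run coincides with one of these $2^\ell$ runs. Take $x=\ell+y$ with $y\ge0$ and apply a union bound. In the true run, the deviation is at most $C(\sqrt{p(\ell+y)}+\ell+y)$ except with probability $Ce^{-y}$. This proves \eqref{eq:quad}, because $\ell\le\sqrt{p\ell}=p\eta$.

Next, let $B$ be the matrix sign of $\E[zz^T\mid\cG_t]-I$. Then
\[
\|\E[zz^T\mid\cG_t]-I\|_\nuc=\E[z^TBz-\Tr B\mid\cG_t]=O_*(p\eta).
\]
The conditional covariance differs from the conditional second moment by a matrix of rank at most one. Its norm is $\|\E[z\mid\cG_t]\|^2\le\|\E[zz^T\mid\cG_t]\|_\op\le1+O_*(p\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sent}]
For a matrix $A$ with $p$ columns and for $i=1,2$, put
\[
f_i(A)=p^{i-1}\Tr\big(p\lambda_tI+A^TA/\sigma^2\big)^{-i}.
\]
This is the average of a Lipschitz function over the $p$ singular values of $A/\sqrt p$, counting zeros. The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $f_i$ is $(C/p)$-Lipschitz in that norm.

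Fix the bits of all the batches to some $\omega\in\{0,1\}^{m\ell}$, and regard $(\beta,W)$ as side information. Lemma~\ref{lem:cond} applies to this run with $r=\ell+1$. To each summary $X_j^Ta$ associate the vector $(I-P_j)X_j^Ta+P_jg'$, where $P_j$ is the current projection and $g'$ is fresh. The vector $a$ is hidden just before it is queried, so the associated vector is standard Gaussian given the past. These vectors thus form a standard Gaussian matrix $G$ with $ps_t$ rows.

The coefficient vectors of each batch are orthonormal, so Lemma~\ref{lem:cond}(b) gives
\[
\|F_t-G\|_F^2\le2\sum_j\|\Xi_j\|_F^2+2\sum_{\text{summaries}}\|P_jg'\|^2 .
\]
Each of the two sums is stochastically dominated by a $\chi^2$ variable with $n(\ell+1)$ degrees of freedom. By \eqref{eq:conc},
\[
|f_i(F_t)-\E f_i(G)|\le C\sqrt{n\ell+x}/p
\]
except with probability $Ce^{-x}$. The number $\E f_i(G)$ does not depend on $\omega$. A union bound with $x=m\ell+y$ therefore gives $f_i(F_t)-\E f_i(G)=O_*(\eta)$ in the true run. Finally, $\E f_1(G)=e_t+o(1)$ by \eqref{eq:MP}, and $0\le f_2\le f_1/\lambda_t$. We take $\kappa_t=\min\{\E f_2(G),e_t/\lambda_t\}$.
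\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Here $k_{j,t}=\tau_{j,t}=t$, so \eqref{eq:par} follows from Theorem~\ref{thm:main} and the continuity of $\ee$. At $t=b$ it is the equation that defines $\Erid$.

Equation \eqref{eq:edef} gives $\ee(\lambda,s)\ge(1-s)/\lambda$. By induction, for $t<\gamma b$ the value $E_t$ stays bounded away from zero as $\sigma\to0$, and $x_t=\lim_{\sigma\to0}1/E_t$ exists and satisfies
\begin{equation}\label{eq:lin}
(\gamma b-t)x_t=\gamma b+(b-t)x_{t-1},\qquad x_0=1 .
\end{equation}
For $\gamma>1$, the constant $x_*=\gamma/(\gamma-1)$ satisfies the same recursion. Hence $(\gamma b-t)(x_*-x_t)=(b-t)(x_*-x_{t-1})$, which gives the product formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
Any protocol that visits each batch at most once can be run on a sequential schedule, by splitting its rounds and appending the unvisited batches. By symmetry, all sequential orders have the same minimax risk. For such an order,
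\[
s_t=\frac tp,\qquad\lambda_{t+1}=\lambda_t+\frac{b-1}{p}\cdot\frac1{\ee(\lambda_t,s_t)+\sigma^2}.
\]
In the time variable $\alpha=bt/p$, this is the Euler scheme with step $b/p$ for
\[
\lambda'(\alpha)=\frac{1-1/b}{e(\alpha)+\sigma^2},\qquad e(\alpha)=\ee(\lambda(\alpha),\alpha/b),\qquad\lambda(0)=1 .
\]
The right side is bounded and smooth, so $e_m\to e(1/\gamma)$. Differentiating the identity $1/e=\lambda+\alpha/(b(e+\sigma^2))$ gives
\[
-\frac{e'}{e^2}=\frac1{e+\sigma^2}\Big(1-\frac{\alpha e'}{b(e+\sigma^2)}\Big),
\qquad\text{that is,}\qquad
\Big(\frac{\alpha}{(e+\sigma^2)^{1/b}}\Big)'=-\frac{(e+\sigma^2)^{1-1/b}}{e^2}\,e' .
\]
Integrating from $e(0)=1$ yields \eqref{eq:seq}.

Write $\Phi_b(e)$ for the left side of \eqref{eq:seq}, with $e$ in place of $\Eseq$. For $u\ge e$ we have $(u+\sigma^2)/(e+\sigma^2)\le u/e$, so
\[
\Phi_b(e)<(e+\sigma^2)\int_e^\infty(u/e)^{1-1/b}u^{-2}du=b(e+\sigma^2)/e .
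\]
Therefore $\Phi_b'(e)=\Phi_b(e)/(b(e+\sigma^2))-(e+\sigma^2)/e^2<0$, and the root is unique. The integrand increases strictly with $b$ for $u>e$, so the root does too. For $b=1$ we have $\lambda\equiv1$ and $\Eseq=\Erid$. For $b\ge2$, the inequality $e(\alpha)<1$ for $\alpha>0$ gives $\lambda(1/\gamma)>1+(b-1)/(\gamma b(1+\sigma^2))$, and hence $\Eseq<E_1$.

As $\sigma\to0$, $\Phi_b(e)\to b(1-e^{1/b})$ for every $e\in(0,1]$. If $\gamma b>1$, monotonicity then gives $\Eseq\to(1-1/(\gamma b))^b$. The limit of $E_1$ is \eqref{eq:lin} at $t=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Let $e_*=\ee(1,n/p)$, which tends to $\Erid$. We first show by induction that $e_*\le e_t\le e_{t-1}$. Evaluate the left side of \eqref{eq:edef} with parameters $(\lambda_t,s_t)$. At $e=e_{t-1}$, a batch in $J_t$ contributes $be/(p(e+\sigma^2))$, which is at least its contribution in the previous round. The total is therefore at least $1$. At $e=e_*$, every batch contributes at most $be/(p(e+\sigma^2))$, so the total is at most $1$. This proves the claim.

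It follows that $d_t=1/(e_*+\sigma^2)-1/(e_t+\sigma^2)$ is nonnegative and nonincreasing for $t\ge-1$. Subtracting the equations for $e_*$ and $e_t$ gives, for $t\ge0$,
\[
\frac1p\sum_j\big(k_{j,t}d_t+h_{j,t}d_{\tau_{j,t}-1}\big)=\frac1{e_*}-\frac1{e_t}\le\Big(1+\frac{\sigma^2}{e_*}\Big)^2d_t .
\]
So there is $c_1=c_1(\gamma,\sigma)\in(0,1]$ such that, for large $p$,
\begin{equation}\label{eq:deficit}
d_t\ge\frac{c_1}n\sum_jh_{j,t}\,d_{\tau_{j,t}-1}.
\end{equation}

Put $q=\lfloor\epsilon m/b\rfloor$ and $\chi=c_1q/n\le1$. We prove the following statement by induction on $i=1,\dots,b$: if at least $iq$ batches have fewer than $i$ visits at time $t$, then $d_t\ge\chi^id_{-1}$. Choose $iq$ such batches, sort them by $\tau_{j,t}$, and let $\tau$ be the $q$th smallest value. The first $q$ batches have $h_{j,t}\ge1$, so \eqref{eq:deficit} gives $d_t\ge\chi d_{\tau-1}$. If $\tau=0$, which always holds for $i=1$, we are done. Otherwise each of the remaining $(i-1)q$ batches was visited in one of the rounds $\tau,\dots,t$. These batches have fewer than $i-1$ visits at time $\tau-1$, and the induction hypothesis applies.

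If there are at most $(1-\epsilon)n$ visits, then at least $\epsilon m\ge bq$ batches have fewer than $b$ visits at time $T$. Hence
\[
e_T-e_*\ge\sigma^4d_T\ge\frac{\sigma^4}{1+\sigma^2}\,\chi^b .
\]
Since $\chi\to c_1\epsilon/b^2$, Theorem~\ref{thm:main} gives the corollary with $c=c_1\min\{1,\sigma^4/(1+\sigma^2)\}$.
\end{proof}

\end{document}
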